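\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Age-Energy Tradeoff for Many Sources Sharing a Finite Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ sources whose status updates are sent, with zero transmission time, by one energy-harvesting transmitter with a battery of size $B$. The state of this control problem contains all $M$ ages. We show that the problem splits exactly into $M$ single-source problems if the sources have a common age penalty and energy can be used at the instant it arrives. This holds on any finite horizon, for an arbitrary energy process, and under i.i.d.\ erasures with feedback. As a result, an optimal policy can ignore every age except the largest. For Poisson energy arrivals, we obtain its $B$ thresholds from an explicit fixed-point equation, together with a formula for the minimum average Age of Information. If Poisson energy must be stored before use, the average age of this policy is within $M^{-(1-o(1))M}$ of the optimum, and the exponent is sharp. Finally, for Poisson arrivals and an error-free channel, the relative excess age caused by the finite battery is of order $1/(M+B^2)$ for equally weighted sources. For arbitrary weights it is $O(1/B^2)$, uniformly in the weights and in $M$.
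\end{abstract}

\begin{IEEEkeywords}
Age of Information; age-energy tradeoff; multiple sources; decoupling; energy harvesting; battery sizing
\end{IEEEkeywords}

\section{Introduction}
The Age of Information (AoI) \cite{Kaul2012} describes how stale a destination's knowledge of a source is. If the freshest update received from source $i$ by time $t$ has time stamp $u_i(t)$, the age of that source is
\begin{equation}
\Delta_i(t)=t-u_i(t).
\end{equation}
When updates are powered by harvested energy \cite{TanITA2015,Yates2015}, a battery lets the transmitter turn irregular energy arrivals into more regular updates.

For one source and Poisson energy arrivals, the optimal policy is known. The unit battery was solved in \cite{WuYang}, which also gave a policy within $O((\log B/B)^2)$ of the infinite-battery age. For any battery size $B$, Bacinoglu, Sun, Uysal-Biyikoglu and Mutlu \cite{Source} showed that it is optimal to compare the age with one of $B$ thresholds, selected by the battery level. They also found that the last threshold equals the minimum average age. Concurrent work \cite{ArafaFinite} expressed the thresholds in terms of that minimum, and nonlinear age penalties were treated in \cite{SourceJ}.

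With several sources, one must decide both whom to serve and when. Serving the oldest source is optimal in many symmetric systems \cite{Kadota,SunFlows,Bedewy}. The timing is harder, since the state contains every age. For a channel with random delay, \cite{Bedewy} computes it by value iteration on the whole age vector, and proposes approximations to avoid the resulting curse of dimensionality. For an energy-harvesting transmitter, \cite{ArafaMulti,Daniel} optimize a single waiting threshold. Batteries of arbitrary size are listed as an open direction in \cite{ArafaMulti}.

Here we let $M$ sources share the transmitter of \cite{Source}, keeping its assumption of zero transmission time. The contributions are as follows.
\begin{itemize}
\item Suppose that the sources have a common penalty and that an arriving energy unit can be used directly. We prove that the optimal finite-horizon cost is a sum of $M$ single-source costs, and that the optimal timing needs only the largest age. The energy process is arbitrary, and i.i.d.\ erasures with feedback are allowed (Theorem~\ref{thm:dec}).
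\item Under the same assumptions and Poisson arrivals, we solve the time-average problem explicitly for every $M$ and $B$ (Theorem~\ref{thm:poi}).
\item In \cite{Source}, energy must be stored before it is used. Under that rule, with Poisson arrivals and linear penalty, the same solution is optimal up to $M^{-(1-o(1))M}$, uniformly in $B$. The exponent is sharp (Theorem~\ref{thm:store}).
\item For Poisson arrivals and an error-free channel, the relative excess age is $\Theta(1/(M+B^2))$ for equal weights and $O(1/B^2)$ for arbitrary weights, with absolute constants (Theorem~\ref{thm:size}).
\end{itemize}

The proofs borrow several known tools: the lattice exchange argument of \cite{Topkis}, the description of optimal stopping times as level crossings \cite{Bank}, the merging of periodic streams \cite{BarNoy}, and a drift inversely proportional to the distance from a boundary, as in \cite{Lifshits}. The new observation is that sources which each optimize only their own age never obstruct one another.

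\section{System Model}
Energy units arrive at times $0\le S_1\le S_2\le\cdots$, with $S_k\to\infty$. We set $S_k=0$ for $k\le0$, and write $N_H(t)$ for the number of arrivals by time $t$. The $S_k$ are stopping times of a complete right-continuous filtration $(\F_t)$ with trivial $\F_0$. This filtration may carry side information such as forecasts.

A transmission costs one unit, takes no time, and carries a fresh update of one source. The $k$-th transmission is delivered if $\theta_k=1$. The $\theta_k$ are i.i.d.\ Bernoulli with mean $s\in(0,1]$, independent of $\F_\infty$, and each outcome is fed back at once. Several transmissions may be made at one instant. Let $G_n$ be the index of the $n$-th success, with $G_0=0$. For an error-free channel, $G_n=n$.

Let $E(t)$ be the battery level. We distinguish two rules for overflow.
\begin{itemize}
\item \emph{Direct use:} at each instant, arrivals are added, transmissions are paid for, and then the energy above $B$ is discarded.
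\item \emph{Store first:} the energy above $B$ is discarded before the transmissions are made. This is the rule of \cite{Source}.
\end{itemize}
For Poisson arrivals, the rules differ by at most one unit of storage. A store-first policy also runs with direct use, and a direct-use policy for size $B$ runs on a store-first battery of size $B+1$.

\begin{definition}
An online policy consists of transmission times $Z_1\le Z_2\le\cdots$ and a source for each transmission, such that $E(t)\ge0$ at all times. For each value of $(\theta_1,\dots,\theta_{k-1})$, the time $Z_k$ is a stopping time and its source is $\F_{Z_k}$-measurable. The policy may also use an independent random seed.
\end{definition}

Let $p\ge0$ be a non-decreasing age penalty. Given a starting time $t_0<T$, a battery level and the ages, the finite-horizon problem is
\begin{equation}\label{eq:fin}
\min\ \E\int_{t_0}^{T}\sum_{i=1}^M p(\Delta_i(t))\,dt .
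\end{equation}
By \emph{Poisson arrivals} we mean that $N_H$ is a Poisson process of rate $\mu_H$ and generates $(\F_t)$. In that case we start with zero ages and an empty battery, and consider
\begin{equation}\label{eq:avg}
\min\ \limsup_{T\to\infty}\frac1{MT}\,\E\int_0^T\sum_{i=1}^M p(\Delta_i(t))\,dt .
\end{equation}
Both minima are over all online policies.

\section{MAIN RESULTS}
We start with a routine reduction. Its first part is the sample-path argument of \cite{Kadota,SunFlows,Bedewy}.

\begin{lemma}\label{lem:red}
In \eqref{eq:fin} and \eqref{eq:avg}, it suffices to consider policies that always serve the oldest source, with ties broken cyclically. With direct use, one may also assume that no energy is discarded. Numbering each transmission by the unit it uses, this means
\begin{equation}\label{eq:win}
S_k\le Z_k\le S_{k+B}\quad\text{for all }k.
\end{equation}
\end{lemma}

After this reduction, the state still contains $M$ ages. The following policies use only $\Delta_{\max}(t)=\max_i\Delta_i(t)$.

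\begin{definition}
The max-age threshold policy with thresholds $\tau_1(t),\dots,\tau_B(t)\in[-\infty,\infty]$ serves the oldest source at the times
\[
Z_k=\inf\{t\ge Z_{k-1}: E(t)>B\text{ or }\Delta_{\max}(t)>\tau_{E(t)}(t)\}.
\]
Here $\tau_0=\infty$, $Z_0$ is the starting time, and $E(t)$ and $\Delta_{\max}(t)$ include the arrivals up to $t$ and the first $k-1$ transmissions.
\end{definition}

\begin{theorem}\label{thm:dec}
Assume direct use, and let the energy process be arbitrary. There are $(\F_t)$-adapted thresholds $\tau_1(t)\ge\cdots\ge\tau_B(t)$, which depend on neither the ages nor the channel outcomes, such that the max-age threshold policy solves \eqref{eq:fin} from every starting time, battery level and age vector.

For initial ages $a_1\ge\cdots\ge a_M$, the minimum equals $\sum_{i=1}^M v_i(a_i)$, where $v_i$ is the value of the single-source problem \eqref{eq:vi}.
\end{theorem}

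The idea is as follows. By \eqref{eq:win}, each energy unit has a window of use that no decision can change. We let each source choose times in the windows of its own units as if it were alone, which gives a lower bound. A source that is ahead in the queue is older and has earlier windows, so it always chooses an earlier time. The separate solutions therefore fit together into one feasible policy.

One consequence is that pooling the storage brings no gain.

\begin{corollary}\label{cor:pool}
In Theorem~\ref{thm:dec}, let $s=1$ and $B=bM$. The optimum is attained by routing the energy units cyclically to $M$ private batteries of size $b$. Each source then acts on its own age and the common history $(\F_t)$ alone.
\end{corollary}

For Poisson arrivals, the solution is explicit. Given constants $\tau_1,\dots,\tau_B\ge0$, put $\tau_{B+1}=0$ and
\begin{equation}\label{eq:X}
X(u)=\min_{1\le m\le B+1}\max\{\tau_m,S_{m-u}\},\quad u\le B+1 .
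\end{equation}

\begin{theorem}\label{thm:poi}
Assume direct use and Poisson arrivals. Let $p$ be continuous, strictly increasing and polynomially bounded. The equations
\begin{equation}\label{eq:fp}
p(\tau_\ell)=\E\,p\big(X(\ell-G_M)\big),\quad \ell=1,\dots,B,
\end{equation}
have a unique solution. It satisfies $\tau_1\ge\cdots\ge\tau_B>0$, and iterating \eqref{eq:fp} converges to it from any starting point. The max-age threshold policy with these thresholds solves \eqref{eq:avg}, and the minimum is
\begin{equation}\label{eq:lam}
\lambda=\frac1M\sum_{i=1}^M\E\,p\big(X(B+1-G_i)\big).
\end{equation}
\end{theorem}

In \cite{Source}, one threshold is identified with an average. Equation \eqref{eq:fp} does this for every threshold. For $p(a)=a$, it says that $\tau_\ell$ is the mean time from a delivery made at battery level $\ell$ to the next delivery of the same source.

From now on, let $p(a)=a$. Write $\bar\Delta(M,B)$ for the value \eqref{eq:lam}, and $\bar\Delta^{\rm sf}(M,B)$ for the value of \eqref{eq:avg} under the store-first rule. The policy of Theorem~\ref{thm:poi} runs on a store-first battery of size $B+1$, where it transmits as soon as the battery fills. Its distance from the optimum there, in units of $1/(s\mu_H)$, is
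\[
\varepsilon=s\mu_H\big[\bar\Delta(M,B)-\bar\Delta^{\rm sf}(M,B+1)\big]\ge0 .
\]

\begin{theorem}\label{thm:store}
Assume Poisson arrivals and $p(a)=a$. For every $B\ge0$ and every integer $m\ge1$ with $m+4M/m\le M-\sqrt M$,
\begin{equation}\label{eq:eps}
\varepsilon\le2\Pr\Big(\mathrm{Poisson}\big(\tfrac{4M}{sm}\big)>M-m\Big).
\end{equation}
In particular, for fixed $s$ and $M\to\infty$, we have $\varepsilon\le M^{-(1-o(1))M}$ uniformly in $B$. For fixed $s$ and $B$, we also have $\varepsilon\ge M^{-(1+o(1))M}$.
\end{theorem}

Last, we ask how large the battery must be. We now allow weights $c_i>0$, and minimize the time average of $\E\sum_ic_i\Delta_i(t)$. A source with $n$ deliveries in $[0,T]$ has area at least $T^2/(2(n+1))$ under its age curve. By the Jensen and Cauchy--Schwarz inequalities, the weighted average age is therefore at least
\begin{equation}\label{eq:sqrt}
\Big(\sum_{i}\sqrt{c_i}\Big)^2\Big/(2s\mu_H)
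\end{equation}
for any battery. This is the square-root bound of broadcast scheduling \cite{Ammar}. Define the \emph{relative excess} $\chi$ by writing the optimal weighted age as $1+\chi$ times \eqref{eq:sqrt}.

\begin{theorem}\label{thm:size}
Assume Poisson arrivals, $p(a)=a$, $s=1$ and $B\ge1$, with either overflow rule. There is an absolute constant $C$ such that:

(a) for equal weights,
\[
\frac1{2M+B^2}\le \chi\le\frac{C}{M+B^2};
\]

(b) for every $M$ and all weights, $\chi\le C/B^2$.
\end{theorem}

For equal weights, greedy updating has $\chi=1/M$. By (a), reducing this by a large constant factor takes a battery of order $\sqrt M$. By (b), a battery of size $O(\delta^{-1/2})$ brings any population of sources within a factor $1+\delta$ of \eqref{eq:sqrt}. The case $M=1$ of (a) shows that this order cannot be improved.

\section{NUMERICAL RESULTS}
For direct use with $B=1$ and $s=\mu_H=1$, equations \eqref{eq:fp} and \eqref{eq:lam} become
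\begin{align*}
\tau_1&=M+\Pr(S_{M+1}\le\tau_1),\\
\bar\Delta(M,1)&=\frac{M-1}2+\frac1M\sum_{i=1}^M\Pr(S_i\le\tau_1).
\end{align*}
Table~\ref{tab} lists the solutions. As expected, the value $0.756$ for one source lies between the store-first values $0.90$ and $0.72$ reported in \cite{Source} for sizes one and two.

\begin{table}[h]
\centering
\caption{Optimal threshold and average age for $s=\mu_H=1$}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$M$ & $\tau_1$ & $\bar\Delta(M,1)$ & $\bar\Delta(M,0)$ & lower bound $M/2$\\ \hline
1 & 1.412 & 0.756 & 1.0 & 0.5\\ \hline
2 & 2.441 & 1.307 & 1.5 & 1.0\\ \hline
3 & 3.453 & 1.833 & 2.0 & 1.5\\ \hline
4 & 4.460 & 2.350 & 2.5 & 2.0\\ \hline
5 & 5.465 & 2.862 & 3.0 & 2.5\\ \hline
\end{tabular}
\end{table}

\section{CONCLUSION}
Identical sources that share a battery can be optimized one at a time, provided that transmissions are instantaneous and arriving energy can be used directly. For Poisson arrivals, $B$ numbers then describe an optimal policy for any number of sources. Two of our results are not exact solutions. Under the store-first rule, we obtain near-optimality for large $M$. For unequal weights, we obtain only the order of the worst-case excess age.

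\appendix
\subsection{The Proof of Lemma \ref{lem:red}}
Under direct use, add a transmission for each unit that a given policy would discard, and let the policy ignore the outcomes of the added transmissions. Given $\F_\infty$ and the seed, whether transmission $k$ is an added one is determined by $\theta_1,\dots,\theta_{k-1}$. Hence the outcomes of the original transmissions are still i.i.d., and the original deliveries keep their law. Extra deliveries can only lower the ages. No energy is discarded if and only if the number of transmissions by time $t$ always lies in $[N_H(t)-B,N_H(t)]$, which is \eqref{eq:win}.

Next, under either rule, keep all transmission times and outcomes, but serve the oldest source. The $M$ time stamps at the destination are then the $M$ largest among the initial stamps and the delivery times so far. So the sorted age vector is componentwise minimal. \qed

\subsection{The Proof of Theorem \ref{thm:dec} and Corollary \ref{cor:pool}}
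Truncate all times at $T$, and put $d_k=S_{k+B}$. Let $P(x)=\int_0^{x^+}p(a)\,da$, which is convex. We write $\E_\rho$ for expectation given $\F_\rho$.

\emph{Step 1: the cost after a delivery.}
Take an independent copy of the outcome sequence, with success indices $G_n$. For a stopping time $\rho\le d_k$, a $(k,\rho)$-schedule is a sequence $\rho=Y_0\le Y_1\le\cdots$ such that
\[
S_{k+G_{jM}}\le Y_j\le d_{k+G_{jM}},\quad j\ge1,
\]
where $Y_j$ is a stopping time for each value of the first $G_{jM}$ outcomes. Define
\[
\Gamma_k(\rho)=\essinf_Y\ \E_\rho\sum_{j\ge1}P(Y_j-Y_{j-1})\in[0,P(T)].
\]
Schedules can be spliced on events in $\F_\rho$. Hence the essential infimum is a decreasing limit and commutes with conditional expectations, and $\Gamma_k(\rho)=\Gamma_k(\rho')$ on $\{\rho=\rho'\}$. For $\rho\le\rho'\le d_k$ and $k\le k'$, we claim that
\begin{gather}
0\le\E_\rho[\Gamma_k(\rho)-\Gamma_k(\rho')]\le p(T)\,\E_\rho[\rho'-\rho],\label{eq:lip}\\
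\E_\rho[\Gamma_k(\rho)-\Gamma_k(\rho')]\le\E_\rho[\Gamma_{k'}(\rho)-\Gamma_{k'}(\rho')].\label{eq:sub}
\end{gather}
For \eqref{eq:lip}, the map $Y\mapsto Y\vee\rho'$ turns a $(k,\rho)$-schedule into a $(k,\rho')$-schedule without lengthening any gap. Conversely, moving $Y_0$ from $\rho'$ to $\rho$ lengthens one gap by $\rho'-\rho$.

For \eqref{eq:sub}, let $Y$ be a $(k,\rho')$-schedule and $Y'$ a $(k',\rho)$-schedule, driven by the same outcomes. Then $Y\wedge Y'$ is a $(k,\rho)$-schedule and $Y\vee Y'$ is a $(k',\rho')$-schedule. Their total cost is no larger, since convexity gives
\begin{multline*}
P(y\wedge y'-x\wedge x')+P(y\vee y'-x\vee x')\\
\le P(y-x)+P(y'-x').
\end{multline*}

By \eqref{eq:lip}, $\Gamma_k(t\wedge d_k)$ is a bounded supermartingale with continuous mean. It therefore has a c\`adl\`ag version $g_k$. We have $g_k(\rho)=\Gamma_k(\rho\wedge d_k)$ for finitely valued stopping times. Approximating from above and using \eqref{eq:lip} extends this to all stopping times. Also by \eqref{eq:lip}, $g_k$ is continuous in expectation along monotone sequences of stopping times.

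\emph{Step 2: when to use unit $k$.}
We use the following standard result (\cite{ElKaroui}; see also \cite[Theorem~1.1 and Section~4]{KQR}). Let $R$ be a bounded adapted c\`adl\`ag process on $[0,T]$ that is continuous in expectation along monotone sequences of stopping times. Then there is a c\`adl\`ag process $\Psi\ge0$ with
\[
\Psi(\rho)=\esssup_{Y\ge\rho}\E_\rho[R(\rho)-R(Y)]
\]
for every stopping time $\rho$, and $\inf\{t\ge\rho:\Psi(t)=0\}$ attains the supremum.

For rational $z$, apply this to $R(t)=P(t\wedge d_k-z)+g_k(t)$, and call the result $\Psi_{k,z}$. It vanishes from time $d_k$ on. Convexity of $P$ and \eqref{eq:sub} give
\begin{equation}\label{eq:mono}
\Psi_{k,z}(t)\le\Psi_{k',z'}(t)\quad\text{for }k\le k',\ z\le z'.
\end{equation}
By right-continuity, this holds almost surely for all $t$ at once. Put
\begin{align*}
L_k(t)&=\sup\{z\in\mathbb Q:\Psi_{k,z}(t)=0\},\\
\tau_\ell(t)&=t-L_{N_H(t)-\ell+1}(t).
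\end{align*}
By \eqref{eq:mono}, $L_k$ is non-increasing in $k$, so $\tau_\ell$ is non-increasing in $\ell$.

Let $\rho\le d_k$, and let $\zeta$ be bounded and $\F_\rho$-measurable. We claim that
\begin{equation}\label{eq:stop}
Y^*=\inf\{t\ge\rho:L_k(t)>\zeta\}
\end{equation}
minimizes $\E_\rho[P(Y-\zeta)+g_k(Y)]$ over stopping times $Y\in[\rho,d_k]$. Let $\zeta_n=2^{-n}(\lfloor2^n\zeta\rfloor+1)$. The first zero of $\Psi_{k,\zeta_n}$ in $[\rho,T]$ is optimal for $\zeta_n$. By \eqref{eq:mono}, these times decrease to $Y^*$. The claim follows from right-continuity and bounded convergence.

\emph{Step 3: a lower bound for each source.}
The index of the first unused unit at time $t_0$ is $\F_{t_0}$-measurable, and the comparisons below hold conditionally on $\F_{t_0}$. We may therefore treat this index as a constant and call it $1$. We also condition on the seed.

Take a policy as in Lemma~\ref{lem:red}. The deliveries of source $i$ are the transmissions $K_j=G_{i+jM}$, $j\ge0$. With $z_i=t_0-a_i$, its cost is
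\[
P(Z_{K_0}-z_i)-P(a_i)+\sum_{j\ge1}P(Z_{K_j}-Z_{K_{j-1}}).
\]
Given the outcomes up to $K_0=k$, these deliveries form a $(k,Z_k)$-schedule. So the expected cost of source $i$ is at least
\begin{multline}\label{eq:vi}
v_i(a_i)=-P(a_i)\\
+\sum_k\Pr(G_i=k)\min_{Y}\E[P(Y-z_i)+g_k(Y)],
\end{multline}
where $Y$ ranges over the stopping times in $[t_0\vee S_k,d_k]$.

\emph{Step 4: the sources do not obstruct one another.}
Run the max-age threshold policy. Let $\zeta_k$ be the oldest time stamp just before transmission $k$, and let
\[
A_k=\{t\ge t_0\vee S_k\vee\zeta_k:L_k(t)>\zeta_k\}.
\]
While unit $k$ is next in line, $E(t)=N_H(t)-k+1$. Hence $Z_k=\inf(A_k\cap[Z_{k-1},T])$. Now $S_k$ and $\zeta_k$ are non-decreasing in $k$, and $L_k$ is non-increasing, so $A_k\subseteq A_{k-1}$. By induction,
\[
Z_k=\inf A_k\quad\text{for every }k.
\]
Thus every transmission takes place at the time \eqref{eq:stop} that is optimal for the source it serves.

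In particular, $Z_{K_0}$ attains the minimum in \eqref{eq:vi}. For $j\ge1$, compare $Z_{K_j}$ with the time $Y_1$ of an arbitrary $(K_{j-1},Z_{K_{j-1}})$-schedule. This gives
\[
\E\big[P(Z_{K_j}-Z_{K_{j-1}})+g_{K_j}(Z_{K_j})\big]\le\E\,g_{K_{j-1}}(Z_{K_{j-1}}).
\]
Summing over $j$ and using $g_k\ge0$, the cost of source $i$ is at most $v_i(a_i)$. This proves the theorem.

For Corollary~\ref{cor:pool}, note that unit $k$ serves source $k$ modulo $M$ when $s=1$. Its deadline $S_{k+bM}$ is the arrival time of the $b$-th later unit of that source, so a private battery of size $b$ never overflows. The rule $Z_k=\inf A_k$ involves no time stamp of another source. \qed

\subsection{The Proof of Theorem \ref{thm:poi}}
\emph{Step 1: the fixed point.}
In the variables $y_\ell=p(\tau_\ell)$, the right side of \eqref{eq:fp} is
\[
F_\ell(y)=\E\min_m\max\{y_m,\,p(S_{G_M+m-\ell})\}.
\]
The map $F$ is monotone and continuous, and takes values in the cube $[p(0),\E p(S_{G_M+B})]^B$. Its iterates from the lowest and highest corners converge to fixed points, and they enclose all other iterates. It remains to prove uniqueness.

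Since $F_\ell$ is non-increasing in $\ell$, so is any fixed point. If $\ell\le B$ were the first index with $\tau_\ell=0$, every term in the minimum defining $X(\ell-G_M)$ would be positive, contradicting \eqref{eq:fp}. So $\tau_B>0$. For two fixed points, the random variables inside $F_\ell$ differ by at most $\|y-y'\|_\infty$. They coincide on the event $\{S_{G_M+B}\le\tau_B\wedge\tau_B'\}$, which has positive probability. Hence $y=y'$.

\emph{Step 2: a value function for one source.}
Set $\tau_u=\infty$ for $u\le0$. For $a\ge0$ and $u\le B+1$, define
\begin{align*}
w(a,u)&=\E\,p\Big(\min_{1\le m\le B+1}\max\{\tau_m,a+S_{m-u}\}\Big),\\
f(a,u)&=\sum_{v=u}^B\frac{w(0,v)-\lambda}{\mu_H}+\int_0^a\big(w(x,u)-p(x)\big)dx .
\end{align*}
The minimum inside $w$ is the first age $x\ge a$ that reaches the threshold of level $(u+N_H(x-a))\wedge(B+1)$. So $w(a,u)\ge p(a)$, with equality for $a\ge\tau_u$. The function $w$ is continuous in $a$. For $a<\tau_u$, conditioning on the first arrival gives
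\[
\partial_aw(a,u)=\mu_H\big(w(a,u)-w(a,u+1)\big).
\]
Integrating this, we obtain for $u\le B$ that
\begin{align}
Q(a,u)&:=w(a,u)-\lambda+\mu_H\big(f(a,u+1)-f(a,u)\big)\nonumber\\
&=p(a)-p(a\wedge\tau_u)\ \ge0 .\label{eq:Q}
\end{align}

For $1\le u\le B+1$, the function $f(\cdot,u)$ is non-decreasing and equals a constant $f(\infty,u)$ on $[\tau_u,\infty)$. We claim that
\begin{equation}\label{eq:reset}
f(\infty,u)=\E f(0,u-G_M).
\end{equation}
By \eqref{eq:Q} for large $a$, the left side drops by $(p(\tau_u)-\lambda)/\mu_H$ from $u$ to $u+1$. The right side drops by $(\E w(0,u-G_M)-\lambda)/\mu_H$, which is the same by \eqref{eq:fp}. So it suffices to check $u=B+1$, where the left side is zero. Since $\sum_{i\le M}\Pr(G_i=j)=s\Pr(G_M\ge j)$, every polynomially bounded $\phi$ satisfies
\begin{equation}\label{eq:wald}
\sum_{i=1}^M\E\,\phi(G_i)=s\,\E\sum_{j=1}^{G_M}\phi(j).
\end{equation}
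Take $\phi(j)=w(0,B+1-j)-\lambda$. Then \eqref{eq:lam} gives $\E f(0,B+1-G_M)=0$, which proves \eqref{eq:reset}.

\emph{Step 3: verification.}
For ages $a_1\ge\cdots\ge a_M$ and level $0\le\ell\le B+1$, put
\[
\Phi(a,\ell)=\sum_{i=1}^M\E f(a_i,\ell+1-G_i).
\]
This function is bounded below and has polynomial growth. While the transmitter waits, let $D$ be the drift of $\Phi$ plus $\sum_ip(a_i)-M\lambda$. At levels $\ell\le B$,
\[
D=\sum_i\E\,Q(a_i,\ell+1-G_i)\ge0,
\]
with equality if $a_1\le\tau_\ell$.

A transmission from the oldest source leads to level $\ell-1$. The ages become $(a_2,\dots,a_M,0)$ with probability $s$, and are otherwise unchanged. Condition on the first outcome in the definition of $\Phi(a,\ell)$. The failure terms cancel, and so do the terms with $i\ge2$. By \eqref{eq:reset}, the mean change of $\Phi$ is
\[
I=s\big[f(\infty,\ell)-f(a_1,\ell)\big]\ge0,
\]
with equality if $a_1\ge\tau_\ell$. Dynkin's formula now gives
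\begin{multline}\label{eq:dyn}
\E\int_0^T\sum_ip(\Delta_i(t))\,dt=M\lambda T+\Phi_0-\E\Phi_T\\
+\E\int_0^TD_t\,dt+\E\sum_{k:Z_k\le T}I_k .
\end{multline}

Under a policy as in Lemma~\ref{lem:red}, all but the latest $B$ arrivals have been used by time $T$. Counting back through the used units until $M$ successes are met shows that $\Delta_{\max}(T)$ is stochastically smaller than $S_{B+G_M}$. Hence $\E\Phi_T$ is bounded. The last two terms of \eqref{eq:dyn} are non-negative, and they vanish for the max-age threshold policy. \qed

\subsection{The Proof of Theorem \ref{thm:store}}
Choose the time unit so that $s\mu_H=1$. Then $\sigma_i=S_{G_i}$ is Erlang with unit rate and mean $i$. Since $X(B+1-G_i)\le\sigma_i$, equations \eqref{eq:lam} and \eqref{eq:sqrt} give
\begin{equation}\label{eq:range}
M/2\le\lambda\le(M+1)/2 .
\end{equation}
If $B\ge1$, then also $\E X(B+1-G_i)\le\E X(B-G_M)=\tau_B$. Hence $M^2/2\le\sum_{i\le M}\min\{i,\tau_B\}$, that is, $\sum_{i\le M}(i-\tau_B)^+\le M/2$. The last sum is at least $((M-\tau_B)^+)^2/2$. Therefore
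\begin{equation}\label{eq:tauB}
\tau_B\ge\gamma:=M-\sqrt M .
\end{equation}

Identity \eqref{eq:dyn} holds for any oldest-first policy on a store-first battery of size $B+1$. The only new possibility is waiting at level $B+1$. Arrivals are lost there, so
\[
D=\sum_i\E w(a_i,B+2-G_i)-M\lambda,
\]
and this may be negative.

\emph{Upper bound.} By \eqref{eq:range}, \eqref{eq:tauB} and $G_i-1\ge G_{i-1}$,
\[
D\ge\sum_{i=1}^M\E\min\{\gamma,a_i+\sigma_{i-1}\}-\frac{M(M+1)}2 .
\]
This also holds for $B=0$. If $\Pi$ is Poisson with mean $\gamma$, then
\[
\sum_{i<M}\E(\sigma_i-\gamma)^+=\E\sum_{i<M}(i-\Pi)^+\le\frac{\E(M-\Pi)^2}2\le M .
\]
So the lower bound on $D$ is at least $-2M$ at zero ages, and hence at all ages.

Let $x=4M/m$, and suppose that $a_m\ge x$. Since $m+x\le\gamma$, each term with $i\le m$ exceeds its value at age zero by at least
\[
x\Pr(\sigma_{i-1}\le m)\ge x\big(1-(i-1)/m\big).
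\]
These gains add up to at least $xm/2=2M$, so $D\ge0$.

Thus $D_t<0$ requires a full battery and at least $M-m+1$ ages below $x$. For $t\ge x$, at least $M-m+1$ units were then spent in $(t-x,t]$. As the battery is full at time $t$, at least as many arrived in that interval. Under every policy, therefore,
\[
\E D_t\ge-2M\Pr\big(\mathrm{Poisson}(x/s)>M-m\big).
\]
For $p(a)=a$, the function $\Phi$ grows at most linearly. A policy with finite average age has $\liminf_T\E\Delta_{\max}(T)/T=0$. Dividing \eqref{eq:dyn} by $MT$ and passing to a subsequence proves \eqref{eq:eps}. The asymptotic bound follows by taking $m=\lceil M/\log M\rceil$ and using $\Pr(\mathrm{Poisson}(y)\ge n)\le y^n/n!$.

\emph{Lower bound.} At level $B+1$ and zero ages, \eqref{eq:lam} and \eqref{eq:wald} give
\begin{align*}
D&=\sum_i\E\big[w(0,B+2-G_i)-w(0,B+1-G_i)\big]\\
&=-s\,\E w(0,B+1-G_M)\le-s\lambda\le-sM/2 .
\end{align*}
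Since $w$ is $1$-Lipschitz in $a$, we have $D\le-sM/4$ at this level whenever $a_1\le s/4$.

Let $\delta=s/8$ and $M\ge2$. Modify the policy so that, whenever the battery fills with $\Delta_{\max}\le\delta$, it pauses for time $\delta$ before transmitting. In \eqref{eq:dyn}, every $I_k$ is still zero, $D_t=0$ outside the pauses, and each pause contributes at most $-\delta sM/4$.

Suppose that an interval of length $\delta$ contains at least $M+2B+1$ arrivals, and that the first $M$ transmissions after its start succeed. Then the interval meets a pause. Otherwise, the first $M+B$ arrivals force $M$ deliveries, after which all ages are at most $\delta<\gamma$. By \eqref{eq:tauB} no threshold is reached, so the next $B+1$ arrivals fill the battery and start a pause. This event has probability
\[
s^M\Pr\big(\mathrm{Poisson}(1/8)\ge M+2B+1\big)=M^{-(1+o(1))M}.
\]
Partition time into such intervals. Each pause meets at most two of them, and $\Phi$ is bounded below, so \eqref{eq:dyn} gives the lower bound on $\varepsilon$. \qed

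\subsection{The Proof of Theorem \ref{thm:size}}
Let $\mu_H=1$. It suffices to treat direct use, including $B=0$, because the two overflow rules differ by at most one unit of storage.

Suppose that the delivery times of a source satisfy $S_{\lfloor jx\rfloor-A}\le Y_j\le S_{\lfloor jx\rfloor+A}$ for constants $x$ and $A$. Put $U_j=Y_j-Y_{j-1}-x$. The gaps have bounded moments, and by Chernoff's bound the number of gaps in $[0,Jx]$ concentrates around $J$. So the mean area under the age curve on $[0,Jx]$ is
\begin{equation}\label{eq:area}
\frac12\Big(Jx^2+\sum_{j\le J}\E U_j^2\Big)+o(J).
\end{equation}

\emph{Step 1: the lower bound in (a).}
Take the optimal policy and fix a source, so that $x=M$. Let $e_j$ be the battery level just after its $j$-th delivery, minus $B/2$. Then
\[
e_j-U_j=e_{j-1}+\xi_j,
\]
where $\xi_j$ is the increment of the martingale $N_H(t)-t$ over the gap. By optional stopping, $\xi_j$ has conditional mean zero and $\E\xi_j^2=\E[Y_j-Y_{j-1}]$. Square the identity, average over $j\le J$, and use $|e_j|\le B/2$. The average $v_J$ of $\E U_j^2$ then satisfies $v_J+B\sqrt{v_J}\ge M-o(1)$. Hence
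\[
\liminf_Jv_J\ge\frac{4M^2}{(B+\sqrt{B^2+4M})^2}\ge\frac{M^2}{2M+B^2}.
\]
By \eqref{eq:area}, $\chi\ge1/(2M+B^2)$.

By \eqref{eq:range}, $\chi\le1/M$ for equal weights, so the upper bound in (a) follows from (b). To prove (b), put $r_i=\sqrt{c_i}/\sum_j\sqrt{c_j}$. Any policy with average ages $\bar\Delta_i$ gives
\begin{equation}\label{eq:chi}
1+\chi\le2\sum_ir_i^2\bar\Delta_i .
\end{equation}
Sending each unit on arrival for source $i$ with probability $r_i$ yields $\bar\Delta_i=1/r_i$, so $\chi\le1$ even for $B=0$. We may therefore assume that $b=\lfloor B/3\rfloor\ge2$. All implied constants below are absolute.

\emph{Step 2: a regular clock.}
We construct stopping times $0=Z_0\le Z_1\le\cdots$ with $S_k\le Z_k\le S_{k+b}$, such that $U_k=Z_k-Z_{k-1}-1$ satisfies
\begin{equation}\label{eq:clock}
\limsup_{J}\frac1J\sum_{k\le J}\E U_k^2=O(b^{-2}).
\end{equation}
Let $\alpha$ be the supremum of $\frac12\E[(\Pi-1)^2(1+|\Pi-1|)^2]$ over Poisson variables $\Pi$ with mean in $[\frac12,\frac32]$, and put $\kappa=2\alpha+2$. Define
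\[
h(\ell)=\big(2\kappa+\min\{\ell,b-\ell\}\big)^{-1}\quad\text{on }[0,b],
\]
and $h=0$ elsewhere. Let $V''=h^2$ and $V'(b/2)=0$. On $[0,b]$ we have $|V'|=h-h(b/2)$, and so $(V')^2\ge h^2/2-4/b^2$.

Run one source on a battery of size $b$. After an update that leaves $\ell$ units, plan to wait for time $1-\kappa V'(\ell)\in[\frac12,\frac32]$. Transmit earlier only to avoid overflow, and later only if the battery is empty. The next level is the projection of $\ell+\Pi-1$ onto $[0,b]$, where $\Pi$ is Poisson with mean $1-\kappa V'(\ell)$. The projection does not increase $V$, and $h(\ell+y)\le(1+|y|)h(\ell)$. By Taylor's formula, the mean change of $V$ is at most
\[
-\kappa V'(\ell)^2+\alpha h(\ell)^2\le-h(\ell)^2+4\kappa/b^2 .
\]
Since $V$ is bounded on $[0,b]$, the long-run average of $\E h^2$ is at most $4\kappa/b^2$.

It remains to see that $\E[U^2\mid\ell]=O(h(\ell)^2)$. A planned gap has $|U|\le\kappa h(\ell)$. An early gap has $|U|\le1$, and it occurs with probability $\Pr(\Pi>b-\ell)\le4/(b-\ell+1)^2$. A late gap occurs only for $\ell=0$, where $h=1/(2\kappa)$, and it has bounded second moment. This proves \eqref{eq:clock}.

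\emph{Step 3: few periodic streams.}
Round each $r_i$ down to a value $r_i'$ of the form $2^{-j/b}$ with integer $j$. Kantorovich's inequality gives
\[
\Big(\sum_ir_i^2/r_i'\Big)\Big(\sum_ir_i'\Big)\le1+b^{-2}.
\]
Give source $i$ a periodic stream of slots of rate $r_i'$. While two streams have equal rates, replace them by one stream of twice that rate, which serves the two alternately. At the end, the rates are distinct points of the same grid.

The streams of rate below $b^{-3}$ then have total rate at most $b^{-3}/(1-2^{-1/b})\le2b^{-2}$. Raise each of their rates to the next power of two. By Kraft's inequality, they fit as disjoint arithmetic progressions in a single stream of rate at most $8b^{-2}$. Its unused slots carry extra updates, which we ignore.

Rescale all rates so that they sum to one. There are now at most $K=\lfloor3b\log_2b\rfloor+2$ streams. The slots of source $i$ are exactly periodic with some period $x_i\ge1$, and
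\begin{equation}\label{eq:per}
\sum_ir_i^2x_i\le1+O(b^{-2}).
\end{equation}

Give the streams independent uniform phases, and let $t_1<t_2<\cdots$ be all their slots in $(0,\infty)$. The number of slots of one stream in $(0,t]$ takes one of the two integer values nearest its mean. So $|t_k-k|\le K$. Fix the $j$-th slot of a given stream, and condition on the phase of that stream. By Hoeffding's inequality, its time and its rank differ by more than $b$ with probability at most
\[
\beta=2\exp\big(-2(b-1)^2/K\big).
\]
Let $\hat t_k$ be the projection of $t_k$ onto $[k-b,k+b]$.

\emph{Step 4: running the streams on the clock.}
For integer $k\ge0$ and $0\le y<1$, put $Z(k+y)=\min\{Z_k+y,Z_{k+1}\}$. This is a non-decreasing family of stopping times. Transmit slot $k$ at time $Z(\hat t_k+b)$. This time lies in $[S_k,S_{k+3b}]$, so the policy is feasible with a battery of size $B$.

First use the times $Z(t_k+b)$. The function $Z(t)-t$ has total variation $|U_k|$ on the cell $(k-1,k]$. A period of source $i$ meets at most $3x_i$ cells, and a cell meets at most two such periods. By the Cauchy--Schwarz inequality and \eqref{eq:clock}, the gaps of source $i$ have long-run mean-square deviation $O(x_i^2b^{-2})$ from $x_i$.

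Now replace $t_k$ by $\hat t_k$. A given delivery moves with probability at most $\beta$. Given the phases, it moves by at most an Erlang variable of order $K+b+1$. The mean-square displacement is thus $O(K^2\beta)=O(b^{-2})$, and the same bound on the gaps holds. By \eqref{eq:area},
\[
\bar\Delta_i\le\frac{x_i}2\big(1+O(b^{-2})\big).
\]
Together with \eqref{eq:chi} and \eqref{eq:per}, this proves (b). \qed

\end{document}
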